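\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\title{The Sample Complexity of Sample-wise Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requirement that should hold on every input can be enforced during training by imposing constraints on each sample. We determine how many samples are needed for such constraints to hold on new data, when the model is nonconvex and has arbitrarily many parameters. Let losses and constraints be $G$-Lipschitz and $L$-smooth, and let a feasible point with objective gap $\Delta$ be given. The goal is an $\epsilon$-Fritz John point that violates the constraints of a fresh sample with probability at most $p$. We prove that the minimax number of samples is $\Delta LG^2/(p\epsilon^4)$, up to a factor polylogarithmic in $G/\epsilon$. Without smoothness, for Goldstein stationarity at radius $\delta$, it is $\Delta G^2/(p\delta\epsilon^3)$. The upper bounds are attained by a first-order method with exactly feasible iterates, and need no constraint qualification or capacity bound. The lower bounds hold for every learner, even one that knows the objective and sees the sampled functions in full. They require many constraints per sample or, with one constraint per sample, a sufficiently small $p$.
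\end{abstract}

\section{Introduction}
Some specifications of a learned model concern each input separately. A watermarking network, for example, should keep the distortion of every image below a threshold. \citet{lanz} formulate such tasks with constraints on each training sample and solve them by a stochastic sequential penalty method. Assuming smoothness, strong growth, bounded iterates and linear independence of the constraint gradients, they obtain a KKT limit point almost surely. They leave finite-sample complexity and nonsmooth penalties to future work, and point out that nothing is guaranteed about the constraints outside the training set.

This last issue decides whether the formulation serves its purpose, since the specification is meant for images that have not been seen yet. We therefore ask how many samples are needed to find a stationary model that satisfies the constraints of a new sample with probability $1-p$.

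For convex problems with $n$ variables, scenario optimization shows that $O(n/p)$ samples give this level of feasibility \citep{cc06,cg08}. Its general nonconvex extension certifies a solution after it has been computed, through the number of samples on which it turned out to depend \citep{cgr18}. That number is not bounded in advance. Bounds that are available in advance limit the capacity of the constraint class, by its VC dimension \citep{alamo}, by uniform convergence \citep{chamon,boero}, or by a margin together with a special algebraic form \citep{lauer}. Lipschitz continuity and smoothness do not give such limits in high dimension.

The optimization literature does offer dimension-free bounds for nonconvex problems. \citet{cmo} treat Lipschitz stochastic objectives without constraints, \citet{buzaglo} add a known convex feasible set, and \citet{gj} handle finitely many known Lipschitz constraints. These results count oracle calls and do not concern unseen constraints. Oracle lower bounds, such as those of \citet{arjevani}, restrict how an algorithm may inspect a sample, so they do not say how much data an arbitrary learner needs.

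We set up the problem in Section~\ref{sec:problem}, describe the algorithm in Section~\ref{sec:alg} and state the results in Section~\ref{sec:analysis}. All proofs are in the appendices. Our contributions are the following:
\begin{itemize}
\item we give a method for Lipschitz, possibly nonsmooth, losses and constraints whose iterates satisfy all training constraints exactly, and we bound its stationarity residual after finitely many steps (Theorem~\ref{th:stat});
\item we show that the output satisfies unseen constraints, with a sample size that is known in advance and independent of the dimension and of the number of constraints per sample (Theorem~\ref{th:gen});
\item under a constraint qualification, we obtain KKT points from an infeasible start by an exact penalty (Corollary~\ref{cor:kkt});
\item as our main result, we prove a lower bound for all learners (Theorem~\ref{th:lower}), which determines the minimax sample complexity up to logarithms in both the smooth and the nonsmooth case (Theorem~\ref{th:main}).
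\end{itemize}

\section{Problem Statement}\label{sec:problem}
Let $\xi$ have an unknown distribution $P$ on a set $\Xi$. We consider
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)=\E[f(x;\xi)]\qquad\text{s.t. } g_i(x;\xi)\le0,\quad i=1,\dots,m,\quad \xi\in\Xi .
\end{equation}
Each function $c=g_i(\cdot;\xi)$ is called a \emph{constraint} of the problem. Functions and learning rules are assumed measurable, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants whose value may change from line to line.

\begin{definition}[Problem classes]
Problem (\ref{eq:prob}), together with a point $x^0$, belongs to $\mathcal L(G,\Delta)$ if all losses and constraints are $G$-Lipschitz in $x$, the point $x^0$ satisfies all constraints, and $f(x^0)-\inf_{\R^n}f\le\Delta$. It belongs to $\mathcal S(G,L,\Delta)$ if, in addition, all losses and constraints are $L$-smooth, that is, have $L$-Lipschitz gradients. In both classes $n$ and $m$ are arbitrary.
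\end{definition}

In watermarking, an encoder that leaves the image unchanged is a feasible start. Infeasible starts are treated in Section~\ref{sec:kkt}.

\begin{definition}[Violation probability]
$V(x)=P\{\xi:\ g_i(x;\xi)>0\text{ for some }i\}$.
\end{definition}

Without a constraint qualification, the necessary optimality conditions are those of Fritz John (FJ). For a Lipschitz function $\varphi$, let $\partial_\delta\varphi(x)$ be the convex hull of its Clarke subgradients at points within distance $\delta$ of $x$ \citep{goldstein}.

\begin{definition}[Approximate FJ and KKT points]\label{def:fj}
A \emph{$\delta$-certificate} at $x$ consists of finitely many constraints $c_1,c_2,\dots$, weights $\lambda_0,\lambda_1,\ldots\ge0$ with sum one, and vectors $v_0\in\partial_\delta f(x)$, $v_l\in\partial_\delta c_l(x)$. Its \emph{residual} is
$$\Big\|\sum_{l\ge0}\lambda_lv_l\Big\|+\frac1\delta\sum_{l\ge1}\lambda_l|c_l(x)|.$$
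The point $x$ is \emph{$(\delta,\epsilon)$-FJ} if it has a $\delta$-certificate with residual at most $\epsilon$. In the class $\mathcal S(G,L,\Delta)$, it is \emph{$\epsilon$-FJ} if, for some such constraints and weights,
$$\Big\|\lambda_0\nabla f(x)+\sum_{l\ge1}\lambda_l\nabla c_l(x)\Big\|\le\epsilon,\qquad \sum_{l\ge1}\lambda_l|c_l(x)|\le\frac{\epsilon^2}{L}.$$
The corresponding \emph{KKT} notions use the normalization $\lambda_0=1$ in place of $\sum_l\lambda_l=1$.
\end{definition}

The first notion is a variant of that of \citet{gj}, with complementarity tolerance $\epsilon\delta$ in place of $3G\delta$. The second puts complementarity on the scale of the squared gradient norm, as in \citet{bdl}. Both refer to the population objective. Feasibility is measured separately, by $V$. Dividing by the sum of the weights shows that approximate KKT points are approximate FJ points.

For an $L$-smooth $\varphi$, every element of $\partial_\delta\varphi(x)$ is within $L\delta$ of $\nabla\varphi(x)$. Hence, in $\mathcal S(G,L,\Delta)$,
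\begin{equation}\label{eq:link}
x\text{ is }(\epsilon/L,\epsilon)\text{-FJ}\quad\Longrightarrow\quad x\text{ is }2\epsilon\text{-FJ}.
\end{equation}

\begin{definition}[Sample complexity]
A \emph{learner} is any randomized rule that receives $x^0$ and the complete loss and constraint functions of independent samples from $P$, and returns a point $\hat x$. We write $N_{\mathcal S}(\epsilon,p)$ for the least number of samples with which some learner, on every problem in $\mathcal S(G,L,\Delta)$, returns with probability at least $2/3$ an $\epsilon$-FJ point with $V(\hat x)\le p$. The number $N_{\mathcal L}(\delta,\epsilon,p)$ is defined in the same way for $(\delta,\epsilon)$-FJ points and $\mathcal L(G,\Delta)$.
\end{definition}

\section{A Switching Approach with Exactly Feasible Iterates}\label{sec:alg}
Running a penalty method to convergence does not achieve our goal. Let $\xi$ be uniform on $\{2,\dots,n\}$ and consider
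$$\min_x\ \sqrt{1+(x_1-1)^2}\qquad\text{s.t. }x_1-x_\xi\le0 .$$
The distinct constraints have linearly independent gradients. At a KKT point of a sampled problem all multipliers vanish, so $x_1=1$. Gradient steps on a penalty function, started at the origin, leave $x_\xi=0$ for every unseen $\xi$. With $N$ samples, any KKT limit point therefore has $V\ge1-N/(n-1)$.

Our method limits the number of constraints that influence the output. It combines the switching rule of \citet{polyak} with the idea of \citet{cmo} of choosing displacements by online gradient descent. Fix integers $K,T\ge1$. The data consist of $N$ \emph{constraint samples} $\xi_1,\dots,\xi_N$, whose constraints are listed in a fixed order, and $KT$ further \emph{objective samples}, one reserved for each step.

Outer iteration $k=0,\dots,K-1$ starts from $x^k$ with $d_1=0$ and makes $T$ steps. If some listed constraint is positive at $x^k+d_t$, let $\varphi_t$ be the first one, and call $t$ a \emph{constraint step}. Otherwise let $\varphi_t$ be the loss of the reserved sample, and call $t$ an \emph{objective step}. In both cases set
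\begin{equation}\label{eq:step}
v_t=\nabla\varphi_t(x^k+s_td_t+ru_t),\qquad d_{t+1}=\Pi\Big(d_t-\frac rG\,v_t\Big),\qquad r=\frac{\delta}{2\sqrt T}.
\end{equation}
Here $s_t$ is uniform on $[0,1]$, $u_t$ is uniform on the unit ball, and $\Pi$ projects onto $\{\|d\|\le\delta/2\}$. The gradient exists almost surely by Rademacher's theorem; when it does not, we set $v_t=0$.

After the $T$ steps we draw $t$ uniformly from $\{1,\dots,T\}$. We put $x^{k+1}=x^k+d_t$ if $t$ was an objective step, and $x^{k+1}=x^k$ otherwise. The output $\hat x$ is drawn uniformly from $x^0,\dots,x^{K-1}$. Appendix~\ref{app:code} gives the pseudo-code. The method computes $KT$ gradients and at most $mNKT$ constraint values.

Three questions remain:
\begin{itemize}
\item Is the output approximately stationary?
\item Does it satisfy the constraints of new samples?
\item Could another learner do the same with much less data?
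\end{itemize}

\section{Complexity Analysis}\label{sec:analysis}
\subsection{Stationarity in finite time}
\begin{theorem}\label{th:stat}
For a problem in $\mathcal L(G,\Delta)$, every $x^k$ satisfies all constraints of $\xi_1,\dots,\xi_N$. The output $\hat x$ has a $\delta$-certificate, formed from these constraints, whose residual $R$ satisfies
$$\E[R]\le\frac{2\Delta}{\delta K}+\frac{5G}{\sqrt T}.$$
\end{theorem}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

No growth condition or bound on the iterates is assumed, and the estimate does not depend on $N$.

\subsection{Feasibility on new data}
At most $KT$ constraint samples are ever selected, and deleting any of the others leaves the run unchanged. The method is thus a stable compression scheme, and the argument of \citet{bhmz} applies. Obtaining compression by selecting violated samples is a known device \citep{hk,p2l}. What matters here is that Theorem~\ref{th:stat} fixes the size of the compression in advance for a general nonconvex problem.

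\begin{theorem}\label{th:gen}
Consider a problem in $\mathcal L(G,\Delta)$ and let $p,\beta\in(0,1)$. If $N\ge(5KT+2\ln(1/\beta))/p$, then $V(\hat x)\le p$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

Take $K=\lceil24\Delta/(\delta\epsilon)\rceil$, $T=\lceil(60G/\epsilon)^2\rceil$ and $\beta=1/6$. Then $\E[R]\le\epsilon/6$, so $R\le\epsilon$ with probability at least $5/6$ by Markov's inequality. This proves the following.

\begin{corollary}\label{cor:upper}
For $\epsilon\le G$ and $p\in(0,1)$,
$$N_{\mathcal L}(\delta,\epsilon,p)\le C\,\frac{G^2}{p\,\epsilon^2}\Big(1+\frac{\Delta}{\delta\epsilon}\Big).$$
\end{corollary}

\subsection{KKT points from an infeasible start}\label{sec:kkt}
\citet{lanz} use a linear independence condition that extends to violated constraints. We use a uniform Mangasarian--Fromovitz condition with the same feature. It allows any number of active constraints.

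\begin{definition}
Let $0<\sigma\le G$. The problem is \emph{$(\delta,\sigma)$-qualified} if for every $x$ there is a unit vector $d$ such that $\ip vd\le-\sigma$ for all constraints $c$ with $c(x)\ge-2G\delta$ and all $v\in\partial_\delta c(x)$.
\end{definition}

\begin{corollary}\label{cor:kkt}
Keep the assumptions of $\mathcal L(G,\Delta)$, but replace feasibility of $x^0$ by $c(x^0)\le B$ for all constraints $c$, where $B\ge0$. Suppose that the problem is $(\delta,\sigma)$-qualified, and let $\tau=4G/\sigma$ and $\epsilon\le G$. Applied to an exact penalty reformulation, the method uses at most
$$C\,\frac{\tau^2G^2}{p\,\epsilon^2}\Big(1+\frac{\Delta+\tau B}{\delta\epsilon}\Big)$$
samples. With probability at least $2/3$, it returns a $(\delta,\epsilon)$-KKT point that is feasible for all constraint samples and has $V\le p$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

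\subsection{A lower bound for all learners}
Corollary~\ref{cor:upper} spends about $1/p$ samples for every gradient step. One might expect a learner that reuses its data, or searches globally, to need far fewer. The next theorem rules this out. Write $\Lambda=\ln(G/\epsilon)$.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Suppose that
\begin{equation}\label{eq:range}
0<p\le1/16,\qquad G\ge C\epsilon,\qquad \Delta L\ge C\epsilon^2\Lambda^3 .
\end{equation}
Let $n\ge n_0$, where $n_0$ is a fixed polynomial in $G/\epsilon$ and $\Delta L/\epsilon^2$, and let $m/p\ge(\Delta L/\epsilon^2)\,3^{G^2/\epsilon^2}$. For every learner that uses at most
$$\frac{\Delta LG^2}{C\,\Lambda^5\,p\,\epsilon^4}$$
samples, there is a problem in $\mathcal S(G,L,\Delta)$, with these $n$ and $m$, on which it returns an $\epsilon$-FJ point with $V\le p$ with probability less than $1/2$.

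In this problem the loss is a fixed function known to the learner, $\Xi$ is finite and is the support of $P$, and $f$ has a global minimizer that satisfies all constraints strictly.
\end{theorem}
\begin{proof}See Appendices~\ref{app:embed} and~\ref{app:lower}.\end{proof}

The same lower bound applies to $\epsilon$-KKT points, which exist in these problems. Combining the results gives the minimax rates.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, under (\ref{eq:range}),
$$\frac1{C\Lambda^5}\,\frac{\Delta LG^2}{p\,\epsilon^4}\le N_{\mathcal S}(\epsilon,p)\le C\,\frac{\Delta LG^2}{p\,\epsilon^4},$$
and, under (\ref{eq:range}) with $L=\epsilon/\delta$,
$$\frac1{C\Lambda^5}\,\frac{\Delta G^2}{p\,\delta\epsilon^3}\le N_{\mathcal L}(\delta,\epsilon,p)\le C\,\frac{\Delta G^2}{p\,\delta\epsilon^3}.$$
\end{theorem}
\begin{proof}
By (\ref{eq:link}), $N_{\mathcal S}(2\epsilon,p)\le N_{\mathcal L}(\epsilon/L,\epsilon,p)$. Theorem~\ref{th:lower} bounds the left side from below, and Corollary~\ref{cor:upper} bounds the right side from above.
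\end{proof}

Without constraints, $O(\Delta LG/\epsilon^3+G^2/\epsilon^2)$ samples suffice for the same losses \citep{spider}. Sample-wise constraints thus raise the worst-case exponent from three to four, already at $p=1/16$. For $m=1$, the results show that the best sample size behaves as $D/p$ when $p\to0$, where $D=\Delta LG^2/\epsilon^4$ up to logarithms. This number takes the place of the dimension in convex scenario theory.

We close with the idea of the lower bound. As in \citet{ehkv}, we hide $Q$ random signs, each in a constraint of probability about $p/Q$. The difficulty is to make the learner need all of them. Any collection of well over $G^2/\epsilon^2$ nearly active constraints with orthogonal gradients is already an FJ certificate, and the learner is free to search for one.

We therefore introduce the signs in about $\Delta L/\epsilon^2$ successive groups, each of size about $G^2/\epsilon^2$. The learner's choices for each group are then copied into variables on a submanifold with hyperbolic geometry. There, one direction of bounded length magnifies all recorded choices at once. This direction decreases every old constraint that is nearly active, which excludes early certificates, but it never repairs a wrong choice. Hyperbolic geometry has been used for lower bounds of a different kind, on oracle calls in geodesically convex optimization \citep{hm,cb}.

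\section{Conclusions}
Lipschitz continuity and a feasible start are enough to learn a stationary model whose sample-wise constraints hold on new data, however many parameters it has. We have determined the number of samples this takes up to a factor $\ln^5(G/\epsilon)$.

Some finer questions are not settled here. The lower bound needs $m/p$ to be exponentially large, so fewer samples may suffice when $m$ is small and $p$ is moderate. We do not claim that Corollary~\ref{cor:kkt} is optimal under its constraint qualification. For a looser complementarity tolerance $\gamma>\epsilon^2/L$, Theorem~\ref{th:lower} applied with $L=\epsilon^2/\gamma$ gives a lower bound of order $\Delta G^2/(\Lambda^5p\,\epsilon^2\gamma)$, which we do not match. Finally, we have not optimized the number of constraint evaluations or tested the method numerically.

\appendix
\section{Proof of Stationarity in Finite Time}\label{app:stat}
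\begin{proof}[Proof of Theorem~\ref{th:stat}]
The point $x^0$ is feasible, and the method moves only to points at which no listed constraint is positive. This proves the first claim.

For a $G$-Lipschitz $\varphi$, let $\varphi^r(x)=\E[\varphi(x+ru)]$, with $u$ uniform on the unit ball. Then $|\varphi^r-\varphi|\le Gr$, and $\varphi^r$ is continuously differentiable with $\nabla\varphi^r(x)=\E[\nabla\varphi(x+ru)]$.

Fix $k$ and write $x=x^k$. Let $\bar v_t$ be the conditional expectation of $v_t$ given the constraint samples and all earlier steps. These data determine $d_t$, the type of step $t$ and, on a constraint step, $\varphi_t$. On an objective step, $\bar v_t=\int_0^1\nabla f^r(x+sd_t)\,ds$. Since $\|d_t\|+r\le\delta$, we get
$$\bar v_t\in\partial_\delta f(x),\qquad \ip{\bar v_t}{d_t}=f^r(x+d_t)-f^r(x).$$
On a constraint step we have $\varphi_t(x)\le0<\varphi_t(x+d_t)$, so in the same way
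$$\bar v_t\in\partial_\delta\varphi_t(x),\qquad \ip{\bar v_t}{d_t}=\varphi_t^r(x+d_t)-\varphi^r_t(x)\ge|\varphi_t(x)|-2Gr .$$
Give each step the weight $1/T$, and merge the objective steps using convexity of $\partial_\delta f(x)$. This yields a $\delta$-certificate at $x$ with residual
$$R_k=\Big\|\frac1T\sum_t\bar v_t\Big\|+\frac{A_k}{\delta},\qquad A_k=\frac1T\sum_{\text{constraint steps}}|\varphi_t(x)| .$$
By the rule that defines $x^{k+1}$,
\begin{equation}\label{eq:a1}
\E[f^r(x^{k+1})-f^r(x^k)]+\E[A_k]-2Gr\le\E\Big[\frac1T\sum_t\ip{v_t}{d_t}\Big].
\end{equation}

For $\|d\|\le\delta/2$, the update (\ref{eq:step}) gives $\|d_{t+1}-d\|^2\le\|d_t-d\|^2-(2r/G)\ip{v_t}{d_t-d}+r^2$. Summing, we obtain $\sum_t\ip{v_t}{d_t-d}\le\delta G\sqrt T/2$. Choose $d$ to minimize $\ip{\sum_tv_t}{d}$. The martingale differences $v_t-\bar v_t$ satisfy $\E\|\sum_t(v_t-\bar v_t)\|\le G\sqrt T$, so
\begin{equation}\label{eq:a2}
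\E\Big[\frac1T\sum_t\ip{v_t}{d_t}\Big]\le-\frac\delta2\,\E\Big\|\frac1T\sum_t\bar v_t\Big\|+\frac{\delta G}{\sqrt T}.
\end{equation}
Since $2Gr=\delta G/\sqrt T$, inequalities (\ref{eq:a1}) and (\ref{eq:a2}) give
$$\frac\delta2\,\E[R_k]\le\E[f^r(x^k)-f^r(x^{k+1})]+\frac{2\delta G}{\sqrt T}.$$
Average over $k$ and use $f^r(x^0)-f^r(x^K)\le\Delta+Gr$.
\end{proof}

\section{Proofs of the Out-of-Sample and KKT Guarantees}\label{app:gen}
\begin{proof}[Proof of Theorem~\ref{th:gen}]
We follow \citet{bhmz}. Put $M=KT$, and condition on the objective samples and on all random choices of the method. For $I\subseteq\{1,\dots,N\}$, let $\hat x(I)$ be the output when only the samples in $I$ are listed, in their original order. The full run selects at most $M$ samples. If $I$ contains them, the two runs agree step by step: the first violated constraint is still listed and still first, and deleting constraints creates no violation. Hence $\hat x(I)=\hat x$.

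Form $2M$ disjoint blocks of $\lfloor N/(2M)\rfloor$ indices. Let $\mathcal I$ consist of the sets obtained from $\{1,\dots,N\}$ by deleting $M$ blocks, so that $|\mathcal I|\le4^M$. Some $I\in\mathcal I$ contains all selected samples. For this $I$, the point $\hat x(I)=\hat x$ is feasible for the deleted samples, by Theorem~\ref{th:stat}.

For a fixed $I\in\mathcal I$, there are at least $N/2-M$ deleted samples, and they are independent of $\hat x(I)$. The probability that $V(\hat x(I))>p$ while $\hat x(I)$ is feasible for all of them is thus at most $e^{-p(N/2-M)}$. A union bound gives
$$\mathbb P(V(\hat x)>p)\le4^Me^{-p(N/2-M)}\le e^{5M/2-pN/2}\le\beta .$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kkt}]
Put $\epsilon'=\epsilon/(21\tau)\le\sigma/84$ and consider
$$\min_{x,t}\ \frac{f(x)}\tau+3\epsilon'|t+\delta|\qquad\text{s.t. }\tilde c(x,t):=c(x)-3\epsilon't\le0\quad\text{for all constraints }c.$$
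With the start $(x^0,B/(3\epsilon'))$, this problem is in $\mathcal L(2G,\Delta/\tau+B+3\epsilon'\delta)$. By Corollary~\ref{cor:upper}, the stated number of samples gives, with probability at least $2/3$, a $(\delta,\epsilon')$-FJ point $(x,t)$ with violation probability at most $p$. It is feasible for the constraint samples.

The vectors of its certificate have the form $(v_0/\tau,3\epsilon'\alpha)$ and $(v_l,-3\epsilon')$, with $v_0\in\partial_\delta f(x)$, $v_l\in\partial_\delta c_l(x)$ and $|\alpha|\le1$. Moreover, $\alpha=1$ if $t>0$, and $\alpha=-1$ if $t<-2\delta$. The last coordinate gives $|\lambda_0(1+\alpha)-1|\le1/3$. Hence $t\ge-2\delta$ and $\lambda_0\ge1/3$.

Suppose that $t>0$. Then $\lambda_0\le2/3$ and $\max\{0,-c_l(x)\}\le|\tilde c_l(x,t)|$. The direction $d$ of the qualification satisfies $\ip{v_l}d\le-\sigma+\max\{0,-c_l(x)\}/\delta$ for every $l\ge1$, because the right side is at least $G$ when $c_l(x)<-2G\delta$. Therefore
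$$\frac\sigma3\le(1-\lambda_0)\sigma\le\Big\|\sum_{l\ge1}\lambda_lv_l\Big\|+\frac1\delta\sum_{l\ge1}\lambda_l|\tilde c_l(x,t)|\le\epsilon'+\frac{\lambda_0G}\tau\le\frac\sigma{84}+\frac\sigma6,$$
a contradiction.

So $-2\delta\le t\le0$. It follows that $c(x)\le\tilde c(x,t)$ for every constraint, which transfers both feasibility statements to $x$. Also $|c_l(x)|\le|\tilde c_l(x,t)|+6\epsilon'\delta$. The multipliers $\tau\lambda_l/\lambda_0$ thus give a KKT residual of at most $3\tau\cdot7\epsilon'=\epsilon$.
\end{proof}

\section{An Embedding Lemma}\label{app:embed}
Fix integers $Q,S\ge1$ and numbers $t_1,\dots,t_Q\ge0$. Let $Z=[0,S]\times[-3,3]^Q$, with points $\zeta=(s,z)$, and put $W(s)=\operatorname{diag}(e^{s-t_i})$. At $\zeta$, we measure a direction $v=(v_0,v')\in\R\times\R^Q$ by the hyperbolic norm
$$\|v\|_s^2=v_0^2+\|W(s)v'\|^2 .$$
Call a $C^2$ function $\varphi$ on $\R^{1+Q}$ \emph{$A$-regular} if, for all $\zeta\in Z$ and all $v$,
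$$|\varphi(\zeta)|\le A,\qquad|D\varphi(\zeta)v|\le A\|v\|_s,\qquad|D^2\varphi(\zeta)[v,v]|\le A\|v\|_s^2 .$$
The next lemma realizes this geometry in Euclidean space. Its constants do not depend on $Q$, $S$ or the $t_i$.

\begin{lemma}\label{lem:embed}
There are an absolute constant $\rho_0>0$, a dimension $n'\le CS(Q^4+QS)$ and a $C^\infty$ map $\Gamma:\R^{1+Q}\to\R^{n'}$, injective on $Z$ and with first coordinate $s$, such that the following hold with $\mathcal M=\Gamma(Z)$.
\begin{enumerate}
\item[(a)] $\|D\Gamma(\zeta)v\|\le C\|v\|_s$ for $\zeta\in Z$.
\item[(b)] For every $A$-regular $\varphi$ there is a $CA$-Lipschitz, $CA$-smooth function $\hat\varphi$ on $\R^{n'}$ with
$$\hat\varphi(\Gamma(\zeta))=\varphi(\zeta),\qquad\ip{\nabla\hat\varphi(\Gamma(\zeta))}{D\Gamma(\zeta)v}=D\varphi(\zeta)v\qquad(\zeta\in Z,\ v\in\R^{1+Q}).$$
\item[(c)] Every $X$ with $\dist(X,\mathcal M)<\rho_0$ has a unique nearest point $\pi(X)=\Gamma(\zeta)$ in $\mathcal M$. The map $\pi$ is $2$-Lipschitz on this set, and $\ip{X-\pi(X)}{D\Gamma(\zeta)(\zeta'-\zeta)}\le0$ for all $\zeta'\in Z$.
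\end{enumerate}
\end{lemma}

We use the dimension-free extension theorem of \citet{wells}, in the following form \citep[Section~1 and Theorem~3.4]{alm}.

\begin{lemma}\label{lem:wells}
Let $E$ be a subset of a Hilbert space. Let the scalar function $F$ and the vector function $\gamma$ on $E$ satisfy
$$|F(X')-F(X)-\ip{\gamma(X)}{X'-X}|\le A\|X'-X\|^2,\qquad\|\gamma(X')-\gamma(X)\|\le A\|X'-X\|$$
for all $X,X'\in E$. Then $F$ extends to a $CA$-smooth function on the whole space whose gradient equals $\gamma$ on $E$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
\emph{A feature map.} We use random Fourier features \citep{rr}. Put $R=6\sqrt Q\,e^S$. Draw $M=\lceil C(Q^4+QS)\rceil$ independent standard Gaussian vectors $w_l\in\R^Q$, and let
$$\Phi(u)=M^{-1/2}\big(\cos\ip{w_l}u,\ \sin\ip{w_l}u\big)_{l\le M}.$$
Write $\avg$ for an arithmetic mean. The empirical second and fourth moment tensors of the $w_l$ have expected squared Frobenius error at most $CQ^4/M$. Hence, with probability at least $3/4$, for all $h$ and $u$,
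\begin{equation}\label{eq:moments}
\|D\Phi(u)h\|^2=\avg_l\ip{w_l}h^2\in\big[\tfrac12\|h\|^2,\,2\|h\|^2\big],\qquad\|D^2\Phi(u)[h,h]\|^2=\avg_l\ip{w_l}h^4\le4\|h\|^4 .
\end{equation}
Let $\Psi(h)=\|\Phi(u+h)-\Phi(u)\|^2=\avg_l(2-2\cos\ip{w_l}h)$. Under (\ref{eq:moments}), $\Psi$ is $3$-Lipschitz, and the inequality $2-2\cos t\ge t^2-t^4/12$ gives $\Psi(h)\ge\|h\|^2/6$ for $\|h\|\le1$.

On the shell $1\le\|h\|\le R$ we have $\E\Psi(h)=2-2e^{-\|h\|^2/2}>3/4$. The shell has a $1/12$-net of at most $(25R)^Q$ points. By Hoeffding's inequality and a union bound, $\Psi\ge1/2$ on this net with probability at least $3/4$. Fix vectors $w_l$ for which both events occur. Then $\Psi\ge1/4$ on the shell, and so
\begin{equation}\label{eq:sep}
\Psi(h)\ge\tfrac16\min\{1,\|h\|^2\}\qquad(\|h\|\le R).
\end{equation}

\emph{The embedding.} Fix a $C^\infty$ function $\nu:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Define
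$$\Gamma(s,z)=\Big(s,\ \big(\nu(s-j)\,\Phi(W(j)z)\big)_{j=0}^S\Big).$$
At any $s$, at most four blocks contribute, and for these $W(j)$ is within a factor $e^2$ of $W(s)$. For $s\in[0,S]$, one block has $|s-j|\le1/2$, and its factor $\nu(s'-j)$ equals one whenever $|s'-s|\le1/2$. Since $\|\Phi\|=1$, it follows from (\ref{eq:moments}) that, on $Z$,
\begin{equation}\label{eq:g1}
C^{-1}\|v\|_s\le\|D\Gamma(\zeta)v\|\le C\|v\|_s,\qquad\|D^2\Gamma(\zeta)[v,v]\|\le C\|v\|_s^2 .
\end{equation}
This includes (a). We also have, for $\zeta,\zeta'\in Z$,
\begin{equation}\label{eq:g2}
\|\Gamma(\zeta')-\Gamma(\zeta)\|\ge C^{-1}\min\{1,\|\zeta'-\zeta\|_s\}.
\end{equation}
If $|s'-s|>1/2$, the first coordinate proves this. Otherwise use the first coordinate together with (\ref{eq:sep}) in the block just mentioned. In particular, $\Gamma$ is injective on $Z$.

Call $\zeta'\in Z$ \emph{close} to $\zeta$ if $\|\zeta'-\zeta\|_s\le1$. On the segment between such points, all hyperbolic norms are within a factor $e$ of $\|\cdot\|_s$. Taylor's theorem, (\ref{eq:g1}) and (\ref{eq:g2}) then give
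\begin{equation}\label{eq:g3}
\|\Gamma(\zeta')-\Gamma(\zeta)-D\Gamma(\zeta)(\zeta'-\zeta)\|\le C\|\Gamma(\zeta')-\Gamma(\zeta)\|^2 .
\end{equation}

\emph{Proof of (b).} At $\Gamma(\zeta)$, set $F=\varphi(\zeta)$, and let $\gamma$ be the unique vector in the range of $D\Gamma(\zeta)$ with $\ip\gamma{D\Gamma(\zeta)v}=D\varphi(\zeta)v$ for all $v$. By (\ref{eq:g1}), $\|\gamma\|\le CA$. Set $F=0$ and $\gamma=0$ on $\{\dist(\cdot,\mathcal M)\ge1\}$, and let $E$ be the union of this set and $\mathcal M$. We check the hypotheses of Lemma~\ref{lem:wells} with constant $CA$.

Let $\zeta'$ be close to $\zeta$, and use linear coordinates in which $\|\cdot\|_s$ is Euclidean. Along the segment, the Jacobian $\mathcal J$ of $\Gamma$ has singular values in $[C^{-1},C]$ and is $C$-Lipschitz in operator norm, by (\ref{eq:g1}) and polarization. Likewise, $\nabla\varphi$ is bounded by $CA$ and is $CA$-Lipschitz. So $\gamma=\mathcal J(\mathcal J^\top\mathcal J)^{-1}\nabla\varphi$ is $CA$-Lipschitz along the segment, and (\ref{eq:g2}) gives the second hypothesis. The first follows from Taylor's theorem for $\varphi$, (\ref{eq:g2}) and (\ref{eq:g3}).

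Any other pair of points of $E$ either has zero data at both points, or is at distance at least $C^{-1}$. In the latter case the bounds $|F|\le A$ and $\|\gamma\|\le CA$ give both hypotheses. Lemma~\ref{lem:wells} now provides $\hat\varphi$. Every point is within distance one of $E$, so $\|\nabla\hat\varphi\|\le CA$ everywhere.

\emph{Proof of (c).} This is the usual argument for sets of positive reach \citep{federer}. Let $Y=\Gamma(\zeta)$ be any nearest point to $X$ in the compact set $\mathcal M$. The inequality in (c) is the first-order optimality condition on the convex set $Z$. For every $Y'=\Gamma(\zeta')\in\mathcal M$ we then have
$$\ip{X-Y}{Y'-Y}\le C\|X-Y\|\,\|Y'-Y\|^2 .$$
For close points this follows from (\ref{eq:g3}); for the others, from (\ref{eq:g2}) and the Cauchy--Schwarz inequality. Now let $Y'$ be a nearest point to $X'$, with both $X$ and $X'$ within $\rho_0$ of $\mathcal M$. Adding the symmetric inequality gives
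$$(1-2C\rho_0)\|Y'-Y\|^2\le\ip{X'-X}{Y'-Y}.$$
With $\rho_0=1/(4C)$, this proves uniqueness and the Lipschitz bound.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
We first construct the problem in normalized units.

\begin{proposition}\label{prop:hard}
There is an absolute constant $C_0\ge1$ with the following property. Let $q,J\ge1$ and $\ell\ge\ln q+20$ be integers, and put $Q=qJ$. On some $\R^n$ with $n\le C_0\ell^2Q^5$, there exist a point $x^0$, an objective $f$, at most $3J3^q$ \emph{common} constraints, and \emph{hidden} constraints $h_{i,+1},h_{i,-1}$, $i=1,\dots,Q$, such that:
\begin{enumerate}
\item[(i)] All these functions are $C_0\sqrt q$-Lipschitz and $C_0\ell$-smooth. All constraints hold at $x^0$, and $f(x^0)-\inf f\le C_0J$.
\item[(ii)] For every $b\in\{\pm1\}^Q$, some global minimizer of $f$ strictly satisfies the common constraints and all $h_{i,b_i}$.
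\item[(iii)] Let $x$ satisfy the common constraints. Then either
\begin{equation}\label{eq:commit}
h_{i,+1}(x)+h_{i,-1}(x)>0\qquad\text{for all }i,
\end{equation}
or, for every $b\in\{\pm1\}^Q$, all constraints $c_l$ among the common ones and the $h_{i,b_i}$, and all nonnegative weights with sum one,
\begin{equation}\label{eq:nocert}
\Big\|\lambda_0\nabla f(x)+\sum_{l\ge1}\lambda_l\nabla c_l(x)\Big\|+\sum_{l\ge1}\lambda_l|c_l(x)|\ge\frac1{C_0\ell}.
\end{equation}
\end{enumerate}
\end{proposition}

We define the constraints in hyperbolic coordinates, find a direction that decreases all nearly active ones, and then transfer everything to Euclidean space.

\subsection{The constraints}
Put $\kappa=1/(500\ell)$ and $S=5\ell J+3$. Since $\ell\ge20$,
\begin{equation}\label{eq:tiny}
30e^{-\ell}\le\kappa/100 .
\end{equation}
Fix a $C^\infty$ function $\chi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$, with $0\le\chi'\le2$. Define
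\begin{align*}
\theta(a)&=10\kappa\int_{-\infty}^a\big(\chi(t)-\chi(t-4\ell-1)\big)\,dt,&\psi(a)&=2\chi(a)-1-\theta(a),\\
\omega(r)&=\int_0^r\big(1-\chi(t-7)\big)\,dt,&\mu(a)&=1-\chi(a-4\ell).
\end{align*}
We will use these properties:
\begin{itemize}
\item $\theta$ is nondecreasing with values in $[0,0.1]$, $\theta'=10\kappa$ on $[1,4\ell+1]$, and $\theta\ge0.08$ on $[4\ell+1,\infty)$;
\item $\psi=-1$ on $(-\infty,0]$, $\psi'\le4$ everywhere, and $\psi=1-\theta\in[0.9,1]$ on $[1,\infty)$;
\item $\omega(r)=r$ on $[0,7]$, $0\le\omega'\le1$, and $\omega$ is constant on $[8,\infty)$;
\item $\mu=1$ on $(-\infty,4\ell]$, $\mu=0$ on $[4\ell+1,\infty)$, and $-2\le\mu'\le0$.
\end{itemize}

Split $\{1,\dots,Q\}$ into $J$ groups of size $q$. The \emph{age} of group $j$ is $a=s-5\ell(j-1)$. In each formula, $a$ is the age of the group of the indices that occur in it. At most one group has its age in $[0,4\ell+1]$. For $i$ in group $j$, take $t_i=5\ell(j-1)+\ell$ in Appendix~\ref{app:embed}, so that coordinate $i$ has weight $e^{a-\ell}$ in $\|\cdot\|_s$.

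For $\zeta=(s,z)\in Z$ and $y\in\R^Q$, define
\begin{align*}
\text{hidden:}\quad&\psi(a)-b_i\,(y_i+2\tanh u_i),&&u_i=e^{a-3\ell}z_i,\quad b_i=\pm1,\\
\text{tie:}\quad&\avg_{i\in I}\alpha_i\big(y_i-\omega'(r)\mu(a)z_i\big)-\theta(a)-\omega(r),&&r=e^{2(\ell-a)}/|I|,\\
\text{box:}\quad&\pm y_i-3,\\
\text{ball:}\quad&\sqrt{1+\|y\|^2/q}-10/\kappa .
\end{align*}
There is one tie for each nonempty subset $I$ of a group and each $\alpha\in\{\pm1\}^I$.

These constraints act in stages. Between ages $0$ and $1$, the hidden constraint makes $y_i$ take the sign $b_i$. Up to age $2\ell$, the ties make $z$ agree with $y$ on average over smaller and smaller sets, and finally in each coordinate. Around age $3\ell$, the term $\tanh u_i$ takes over, and after age $4\ell$ the variable $y_i$ returns close to zero.

Each hidden constraint and each tie is a linear function of $y$ plus a $C$-regular function of $\zeta$. Indeed, $\theta$, $\psi$, $\mu$ and their first two derivatives are bounded. For $\tanh u_i$, note that $\partial_su_i=u_i$ and $\partial_{z_i}u_i=e^{a-3\ell}\le e^{a-\ell}$, and that the derivatives of $\tanh$ decay exponentially. For the ties, $\partial_sr=-2r$ and $\omega'(r)=0$ for $r\ge8$. Hence $\omega(r)$, $\omega'(r)$ and their first two $s$-derivatives are bounded. Finally, $|\avg_{i\in I}\alpha_iz_i|\le3$, and for $r\le8$,
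$$\Big|\avg_{i\in I}\alpha_iv_i\Big|\le\Big(\avg_{i\in I}v_i^2\Big)^{1/2}\le\sqrt r\,\|v\|_s\le\sqrt8\,\|v\|_s .$$

\subsection{A common descent direction}
\begin{lemma}\label{lem:dir}
Let $(\zeta,y)\in Z\times\R^Q$ satisfy the tie, box and ball constraints, with $s<S$, and let $b\in\{\pm1\}^Q$. There is a direction $(\dot\zeta,\dot y)$, with $\dot\zeta=(1,\dot z)$, such that $\zeta+t\dot\zeta\in Z$ for small $t>0$, $\|\dot\zeta\|_s\le5$ and $\|\dot y\|\le16\sqrt q$. Moreover, the directional derivative $\dot c$ of each of these constraints, and of each hidden constraint with sign $b_i$, satisfies
\begin{equation}\label{eq:descent}
\dot c\le-\kappa/20+C|c| .
\end{equation}
\end{lemma}

\begin{proof}
With $\mathbf 1$ denoting an indicator, define
\begin{align*}
\dot z_i&=2\sign(y_i-z_i)\max\{|y_i-z_i|-\theta(a),0\}\,\mathbf 1[1<a\le2\ell],\\
\dot y_i&=-\kappa y_i+5b_i\,\mathbf 1[0\le a\le1,\ |y_i|\le2]+\mu'(a)z_i .
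\end{align*}

\emph{Size of the direction.} A coordinate $z_i$ moves only toward $y_i\in[-3,3]$, so $\dot\zeta$ points into $Z$. Also $|\dot z_i|\le12$. Let $I$ be the support of $\dot z$, and suppose that it is nonempty. It lies in one group, for which $\mu=1$. We claim that
$$\sum_{i\in I}(|y_i-z_i|-\theta)\le r|I|=e^{2(\ell-a)} .$$
For $r\le7$, this is the tie with $\alpha_i=\sign(y_i-z_i)$. For $r>7$, it holds because each term is at most $6$. Therefore $\sum_i\dot z_i^2\le24e^{2(\ell-a)}$ and $\|\dot\zeta\|_s^2\le25$.

The vector $\dot y+\kappa y$ is supported on one group and has entries of size at most $6$. The ball constraint gives $\kappa\|y\|\le10\sqrt q$. Thus $\|\dot y\|\le16\sqrt q$ and $|\dot y_i|\le7$.

These bounds and regularity give $|\dot c|\le C$ for every constraint. So (\ref{eq:descent}) holds when $|c|>0.01$. From now on, assume that $|c|\le0.01$.

\emph{Ball.} With $w=\sqrt{1+\|y\|^2/q}\ge10/\kappa-0.01$, we have $\dot c\le-\kappa(w-1/w)+6\le-3$.

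\emph{Box.} Say $y_i\ge2.99$; the other sign is symmetric. The middle term of $\dot y_i$ vanishes. For $a>2\ell$, the two ties with $I=\{i\}$ give
\begin{equation}\label{eq:single}
|y_i-\mu(a)z_i|\le\theta+e^{-2\ell}\le0.2 .
\end{equation}
So $z_i>0$ whenever $\mu'(a)\ne0$. It follows that $\dot c=\dot y_i\le-2.99\kappa$.

\emph{Ties.} If $r\ge7$, then $c\le6-7=-1$. So $r<7$, which forces $a>1$, since $e^{2\ell-2}/q>7$. Locally $c=\avg\alpha_i(y_i-\mu z_i)-\theta-r$, with averages over $I$, and hence
$$\dot c=-\kappa\avg\alpha_iy_i-\mu\avg\alpha_i\dot z_i-\theta'+2r .$$
\begin{itemize}
\item If $1<a\le2\ell$, then $\mu=1$ and $|\dot z_i/2-(y_i-z_i)|\le\theta$. Thus $\avg\alpha_i\dot z_i\ge2(c+r)$, and $\dot c\le-7\kappa-2c$.
\item If $2\ell<a\le4\ell+1$, then $\dot z_i=0$ and $2r\le\kappa/100$ by (\ref{eq:tiny}). Thus $\dot c\le-6\kappa$.
\item If $a>4\ell+1$, then $\mu=0$ and $\avg\alpha_iy_i=c+\theta+r\ge0.07$. Thus $\dot c\le-0.06\kappa$.
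\end{itemize}

\emph{Hidden constraints.} Drop the index $i$. We have
$$\dot c=\psi'-b\dot y-2b\,\dot u\sech^2u,\qquad\dot u=u+e^{a-3\ell}\dot z .$$
First let $a\le2\ell$. Then $|u|\le3e^{-\ell}$ and $|\dot u|\le15e^{-\ell}$. By (\ref{eq:tiny}), the last term of $\dot c$ is at most $\kappa/100$ in absolute value, and $|by-\psi|\le0.02$.
\begin{itemize}
\item If $a<0$, then $by\le-0.98$, and $\dot c\le\kappa by+\kappa/100\le-0.97\kappa$.
\item If $0\le a\le1$, then $|y|\le2$, and $\dot c\le4-5+4\kappa\le-1/2$.
\item If $1<a\le2\ell$, then $\dot c\le-10\kappa+3\kappa+\kappa/100\le-6\kappa$.
\end{itemize}
Now let $a>2\ell$. From (\ref{eq:single}) and $\psi\in[0.9,1]$ we get
\begin{equation}\label{eq:window}
0.6\le\mu\,bz+2\tanh(bu)\le1.3 .
\end{equation}
Since $z$ and $u$ have the same sign, both $bz$ and $bu$ are positive. In this range of ages,
$$\dot c=-\theta'+\kappa by-\mu'\,bz-2(bu)\sech^2(bu).$$
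\begin{itemize}
\item If $a\le4\ell$, then $\mu'=0$, and $\dot c\le-7\kappa$.
\item If $a>4\ell$, then (\ref{eq:window}) gives $\tanh(bu)\le0.65$. So $\sech^2(bu)\ge1/2$, $bu\le1$ and $bz\le e^{-\ell}$. The lower bound in (\ref{eq:window}) now gives $bu\ge1/4$. Thus $\dot c\le3\kappa+2e^{-\ell}-1/4\le-1/5$.
\end{itemize}
In every case (\ref{eq:descent}) holds.
\end{proof}

\subsection{Transfer to Euclidean space}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take $\Gamma$ from Lemma~\ref{lem:embed}. The variable is $x=(X,Y)\in\R^{n'}\times\R^Q$, and we set $y=\sqrt q\,Y$. The dimension is at most $C\ell^2Q^5$.

Let $C_1$ be an absolute Lipschitz constant for the extensions $\hat\varphi$ of the regular parts $\varphi$ of the ties and hidden constraints. Put $\rho=\kappa/C_2$, where $C_2\ge1$ is a large absolute constant. We require $3\rho\le\rho_0$ and $C_1\rho\le0.01$, and add one more condition below. In each tie and hidden constraint, replace $\varphi(\zeta)$ by $\hat\varphi(X)+C_1\rho$. Keep the box and ball constraints unchanged. All resulting functions are $C\sqrt q$-Lipschitz and $C$-smooth.

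The common constraints are the ties, the box and ball constraints, and
$$H(X)=\rho\,\Big(\omega\big(\dist(X,\mathcal M)^2/\rho^2\big)-1\Big).$$
Their number is $J(3^q-1)+2Q+2\le3J3^q$. We have $H\le0$ exactly when $\dist(X,\mathcal M)\le\rho$. Where the distance is less than $3\rho$, Lemma~\ref{lem:embed}(c) and Danskin's theorem give
$$\nabla H(X)=\frac2\rho\,\omega'\big(\dist(X,\mathcal M)^2/\rho^2\big)\,(X-\pi(X)).$$
Where it exceeds $\sqrt8\rho$, the function $H$ is constant. So $H$ is $6$-Lipschitz and $(C/\rho)$-smooth. The objective is
$$f(x)=2\rho\int_{X_1}^\infty\big(1-\chi(t-S+2)\big)\,dt\ \ge0 .$$

\emph{Parts (i) and (ii).} At $x^0=(\Gamma(0,0),0)$ all ages are nonpositive. The hidden constraints and ties are at most $-1+C_1\rho$, and the other constraints are negative too. Also $f(x^0)\le2\rho S\le CJ$. Since $1/\rho=500C_2\ell$, this proves (i).

At $(\Gamma(S,b),0)$ we have $f=0$, and all ages exceed $5\ell$. The ties are at most $-0.08+C_1\rho$, each $h_{i,b_i}$ is at most $1-2\tanh(e^{2\ell})+C_1\rho$, and the other constraints are negative. This proves (ii).

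\emph{Part (iii).} Let $x$ satisfy the common constraints. Write $\pi(X)=\Gamma(\zeta)$ and $X^\perp=X-\Gamma(\zeta)$, so that $\|X^\perp\|\le\rho$. For each tie and hidden constraint, the value at $x$ minus the value at $(\zeta,y)$ lies in $[0,2C_1\rho]$. In particular, $(\zeta,y)$ satisfies the tie, box and ball constraints.

If $s>S-3$, all ages exceed one. Then $h_{i,+1}(x)+h_{i,-1}(x)\ge2\psi(a)>0$, which is (\ref{eq:commit}).

If $s\le S-3$, fix $b$, take the direction of Lemma~\ref{lem:dir}, and set
$$U=\big(D\Gamma(\zeta)\dot\zeta-X^\perp,\ \dot y/\sqrt q\big).$$
Then $\|U\|\le C$. By Lemma~\ref{lem:embed}(b), the derivative of $\hat\varphi$ at $X$ along the first component of $U$ differs from $D\varphi(\zeta)\dot\zeta$ by at most $C\rho$. For every constraint covered by Lemma~\ref{lem:dir}, we therefore have
$$\ip{\nabla c(x)}U\le-\kappa/20+C|c(x)|+C\rho\le-\rho+C|c(x)| .$$
The constants here do not depend on $C_2$, so the last inequality holds once $C_2$ is large enough. Since $\dot\zeta$ points into $Z$, Lemma~\ref{lem:embed}(c) gives
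$$\ip{\nabla H}U\le-\frac2\rho\|X^\perp\|^2=-2(\rho+H)\le-\rho+2|H| .$$
Finally, $X_1\le S-2$ and $U_1\ge1-\rho\ge1/2$, so $\ip{\nabla f(x)}U\le-\rho$. Averaging these inequalities with the weights $\lambda_l$ gives
$$\rho\le C\Big\|\lambda_0\nabla f(x)+\sum_{l\ge1}\lambda_l\nabla c_l(x)\Big\|+C\sum_{l\ge1}\lambda_l|c_l(x)| .$$
This is (\ref{eq:nocert}).
\end{proof}

\subsection{The statistical argument}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Scaling.} Apply Proposition~\ref{prop:hard} with
$$\ell=\lceil2\Lambda\rceil+20,\qquad q=\Big\lfloor\frac{G^2}{4C_0^4\ell^2\epsilon^2}\Big\rfloor,\qquad J=\Big\lfloor\frac{\Delta L}{4C_0^4\ell^3\epsilon^2}\Big\rfloor .$$
Then $\ell\ge\ln q+20$. If the constant in (\ref{eq:range}) is large enough, then $q\ge32$, $J\ge1$ and
$$Q\ge\frac{\Delta LG^2}{C\Lambda^5\epsilon^4}.$$
The dimension is bounded by a polynomial in $G/\epsilon$ and $\Delta L/\epsilon^2$. Any larger dimension is reached by adding unused variables.

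Put $A_1=2C_0\ell\epsilon$ and $A_2=C_0\ell A_1/L$. Replace every function $\varphi$ by $x\mapsto A_1A_2\,\varphi(x/A_2)$, and $x^0$ by $A_2x^0$. The new functions are $G$-Lipschitz and $L$-smooth, and the gap is at most $C_0JA_1A_2\le\Delta$. At an $\epsilon$-FJ point, the left side of (\ref{eq:nocert}), in normalized units, is at most
$$\frac\epsilon{A_1}+\frac{\epsilon^2}{LA_1A_2}=\frac1{2C_0\ell}+\frac1{4C_0^3\ell^3}<\frac1{C_0\ell}.$$
So every $\epsilon$-FJ point that satisfies the common constraints also satisfies (\ref{eq:commit}).

\emph{The distributions.} For $b\in\{\pm1\}^Q$, define $P_b$ as follows. Every sample has loss $f$. For each $i$, with probability $8p/Q$, its constraints are $m$ copies of $h_{i,b_i}$.

Split the common constraints into as few lists of length $m$ as possible, repeating a constraint if necessary. The hypothesis on $m$ implies $m/p\ge12J3^q$, so there are at most $1/(4p)+1<1/(2p)$ lists. Divide the remaining probability $1-8p\ge1/2$ equally among them. Each list then has probability greater than $p$, so any point with $V\le p$ satisfies all common constraints. By parts (i) and (ii) of the proposition, these problems have all the properties stated in the theorem.

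\emph{Failure of the learner.} Draw $b$ uniformly, and let the learner use at most $Q/(64p)$ samples. The expected number of samples with a hidden constraint is at most $Q/8$. By Markov's inequality, with probability at least $3/4$, the number $Q'$ of indices whose constraint was not sampled is at least $Q/2$.

Condition on such a sample and on the learner's randomness, so that $\hat x$ is fixed. The $Q'$ unseen signs are still independent and uniform. Condition (\ref{eq:commit}) does not involve $b$, and if it fails at $\hat x$, the learner fails. If it holds, each unseen constraint is violated with probability at least $1/2$, independently of the others. But $V(\hat x)\le p$ allows at most $Q/8\le Q'/4$ violated hidden constraints. By Hoeffding's inequality, this has probability at most $e^{-Q'/8}\le e^{-2}$.

The success probability, averaged over $b$, is therefore at most $1/4+e^{-2}<1/2$. Hence it is less than $1/2$ for some $b$.
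\end{proof}

\section{Pseudo-Code of the Method}\label{app:code}
\begin{algorithm}[H]
\caption{Switching method for sample-wise constraints}
\begin{algorithmic}[1]
\Require $x^0$, $\delta$, $G$, $K$, $T$, constraint samples $\xi_1,\dots,\xi_N$, objective samples $\xi'_{k,t}$
\For{$k=0,\dots,K-1$}
\State $d_1\gets0$
\For{$t=1,\dots,T$}
\If{$g_i(x^k+d_t;\xi_j)>0$ for some $(j,i)$}
\State take the lexicographically first such $(j,i)$
\State $\varphi_t\gets g_i(\cdot;\xi_j)$ and $w_t\gets x^k$
\Else
\State $\varphi_t\gets f(\cdot;\xi'_{k,t})$ and $w_t\gets x^k+d_t$
\EndIf
\State compute $d_{t+1}$ by (\ref{eq:step})
\EndFor
\State draw $x^{k+1}$ uniformly from $w_1,\dots,w_T$
\EndFor
\State \Return a point drawn uniformly from $x^0,\dots,x^{K-1}$
\end{algorithmic}
\end{algorithm}

\end{document}
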